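# Online Locally Smooth Covering with Predictions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kevi and Nguyễn [12] consider online fractional covering with predictions, for a monotone objective with a $(\lambda,\mu/L)$-locally-smooth multilinear extension. Here $L=\ln(1+2d^2/\eta)$, $d$ is the row sparsity and $\eta$ is a confidence parameter. Their main theorem asserts consistency $O(1/(1-\eta))$ together with robustness $O(\lambda L/(1-\mu))$. Under the same hypothesis, we give a short proof of this robustness together with consistency $O(\lambda)$, for every $\eta$. The proof uses no linear program and no dual variables. For subadditive objectives the consistency is $3$. We also show that some dependence on $\lambda$ is unavoidable: with absolute constants, the theorem of [12] is false already for $d=3$.

**Keywords and phrases** online algorithms, predictions, covering, local smoothness, potential functions

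## 1 Introduction

An online algorithm with predictions has two benchmarks. It should cost little more than the predicted solution, and it should keep a worst-case guarantee when that solution is poor. For linear covering problems, [5] obtained both properties by letting the prediction steer a primal-dual algorithm. Kevi and Nguyễn [12] carried this approach over to non-linear objectives. Their proof uses an exponential-size configuration program, dual variables that both rise and fall, and an inductive invariant linking the primal and dual solutions.

We separate the two tasks. We first ignore the predictions and analyze a multiplicative update by integrating one inequality. We then switch between the resulting solution and the predicted one. The only additional fact needed is a bound on the cost of a union of two solutions, which follows directly from local smoothness.

### 1.1 Model

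We use the model of [12]. A set $\mathcal E$ of resources and a non-decreasing cost $f:2^{\mathcal E}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ are known in advance. At step $t$, a constraint $\sum_e a^t_ex_e\ge1$ arrives. Its coefficients are non-negative, at most $d$ of them are non-zero, and the all-ones vector satisfies it. The algorithm must satisfy the constraint by raising coordinates of its solution $x\in[0,1]^{\mathcal E}$. It pays $F(x)$, where $F$ is the multilinear extension of $f$ (see Section 2).

Along with each constraint, an oracle predicts some resources. Let $P_t$ be the set of all resources predicted up to step $t$. If every $P_t$ satisfies constraint $t$, the oracle's cost $\mathcal P$ is the value of $f$ on the last of these sets. Otherwise $\mathcal P=\infty$. Let $\mathcal O$ be the least cost of a set that satisfies all the constraints. An algorithm is *$C$-consistent* and *$Q$-robust* if, on every instance,
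$$F(x)\le\min\{C\cdot\mathcal P,\ Q\cdot\mathcal O\}.$$

### 1.2 Contribution

For $\lambda>0$, $\mu<1$ and $0<\eta\le1$, put
$$L=\ln(1+2d^2/\eta),\qquad R=\frac{\lambda L}{1-\mu}.$$
Theorem 1 of [12] states that if $F$ is $(\lambda,\mu/L)$-locally-smooth, then some algorithm is $O(1/(1-\eta))$-consistent and $O(R)$-robust. Our result involves the least number $\rho\ge1$ such that
$$f(A\cup B)\le 2f(A)+\rho f(B)\qquad\text{for all }A,B\subseteq\mathcal E.\tag{1}$$

▶ **Theorem 1.** *Let $d\ge2$ and $0\le\mu<1$, and let $F$ be $(\lambda,\mu/L)$-locally-smooth. Then $\rho\le\max\{1,2\lambda\}$, and there are deterministic online algorithms for the fractional problem that are*

*(a) $3\rho$-consistent and $3R$-robust;*

*(b) $3$-consistent and $3\rho R$-robust.*

Remark 6 treats the degenerate cases $d=1$ and $\mu<0$.

If the constant in $O(1/(1-\eta))$ may depend on $\lambda$, part (a) is the whole theorem of [12], and the factor $1/(1-\eta)$ is not needed. If the constant must be absolute, part (a) gives that theorem for objectives with $\rho=O(1)$. We do not prove it with an absolute constant for all objectives, because that statement is false.

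▶ **Theorem 2.** *Let $0<\varepsilon<1$ and $2\le C\le Q$. There is a non-decreasing $f$ with $f(\emptyset)=0$ whose multilinear extension is $(\lambda,\varepsilon)$-locally-smooth for some*
$$\lambda=O\big(\varepsilon^{-1}\sqrt{CQ}\,\ln C\big),$$
*such that no deterministic online algorithm is both $C$-consistent and $Q$-robust on instances with $d=3$.*

To compare the two theorems, fix $d=3$ and $\eta,\mu\in(0,1)$, and take $\varepsilon=\mu/L$. Then $R=\Theta(\lambda)$.

- Take $C$ constant and $Q$ large. Theorem 2 shows that constant consistency forces robustness $\Omega(\lambda^2)$. This refutes the absolute-constant statement and matches part (b).
- Take $Q=\Theta(\lambda)$. Theorem 2 shows that robustness $O(R)$ forces consistency $\Omega(\lambda/\ln^2\lambda)$. Hence part (a) is optimal in $\lambda$ up to a factor $O(\ln^2\lambda)$.

The step that fails in [12] is at the end of the consistency argument. There, the cost accumulated along predicted coordinates, $\sum_{e\text{ predicted}}\int\nabla_eF(x)\,dx_e$, is bounded by the oracle's cost. This is valid for linear $f$. In general, the gradient also depends on the unpredicted resources that the algorithm has bought, and these can make it much larger.

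### 1.3 Applications

Subadditive objectives, including linear and monotone submodular ones, have $\rho=1$. For sums of degree-$k$ polynomials of loads, with non-negative coefficients, $\rho$ is bounded in terms of $k$ alone. Thus, for subadditive objectives and for each fixed degree, the theorem of [12] holds as printed (see Section 3.1).

### 1.4 Related work

The multiplicative update for online covering comes from [7]. Ratios logarithmic in the sparsity, for general coefficients, were obtained by [11] for linear objectives and by [3] for convex objectives with monotone gradients. Local smoothness is due to [13], which also gives a primal-dual algorithm without predictions. Our Algorithm 1 is essentially the primal update of [13] and [12], with the prediction term and the duals removed. Truncating residual coefficients is the knapsack-cover idea of [8].

Logarithmic potentials have replaced duality in the analysis of linear covering in [6] and [1]. We use the same idea with prices that change over time.

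Switching between the prediction and a competitive algorithm was proposed by Levin for linear objectives [9, Appendix B]. The authors of [10] observe that this relies on subadditivity, and they use a primal-dual method for convex objectives instead. Lemma 5 shows that local smoothness limits the loss from switching. The model of [10] is different from ours, and Theorem 2 makes no claim about it.

The adversary in Theorem 2 follows the halving arguments used for online assignment [4] and for mixed packing and covering [2].

## 2 Preliminaries

**Multilinear extension.** For $x\in[0,1]^{\mathcal E}$, let $X$ contain each resource $e$ independently with probability $x_e$. Then $F(x)=\mathbb E f(X)$. The function $F$ is non-decreasing, it is affine in each coordinate, and $F(\mathbf 1_S)=f(S)$. Its partial derivatives are
$$\nabla_eF(x)=\mathbb E\,\Delta_ef(X)\ge0,\qquad\text{where }\Delta_ef(X)=f(X\cup\{e\})-f(X\setminus\{e\}).$$
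We write $\vee$ for the coordinatewise maximum.

▶ **Definition 3** ([13]). *$F$ is $(\lambda,\varepsilon)$-locally-smooth if, for every $S\subseteq\mathcal E$ and all points $x^e\in[0,1]^{\mathcal E}$ ($e\in S$),*
$$\sum_{e\in S}\nabla_eF(x^e)\le\lambda f(S)+\varepsilon F\Big(\bigvee_{e\in S}x^e\Big).$$

When $\varepsilon\ge0$, monotonicity lets us replace $\bigvee_e x^e$ by any point that dominates all the $x^e$.

## 3 Framework for Covering Constraints

In this section we assume the hypotheses of Theorem 1.

**Algorithm.** The first algorithm ignores the oracle. Its solution is called $y$.

> **Algorithm 1** (no predictions).
> Start from $y=0$. At all times, $\beta_e$ is the largest value that $\nabla_eF(y)$ has taken so far. When a constraint $\sum_ea_ey_e\ge1$ arrives, call $e$ *active* as long as $a_e>0$ and $y_e<1$.
>
> 1. While some active $e$ has $\beta_e=0$, set $y_e\leftarrow1$.
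> 2. While the constraint is violated, let $r=1-\sum_{e:\,y_e=1}a_e$, and raise each active $y_e$ in continuous time $\tau$ at rate
> $$\frac{dy_e}{d\tau}=\frac{(a_e/r)\,y_e+1/d}{\beta_e}.$$

Step 1 costs nothing, since $F$ is affine in $y_e$ with slope zero. In step 2, both $r$ and the active $\beta_e$ are positive. Between the moments at which coordinates reach $1$, the rates are Lipschitz functions of the past trajectory, so the process is well defined. The rates are bounded away from zero, so step 2 ends with the constraint satisfied.

▶ **Lemma 4.** *The final solution of Algorithm 1 satisfies $F(y)\le R\cdot\mathcal O$.*

**Proof.** Let $\tau^*$ be the total time spent in step 2, over all constraints. While a constraint is violated, $\sum_{e\text{ active}}a_ey_e<r$. Since $\nabla_eF(y)\le\beta_e$ and at most $d$ resources are active,
$$\frac{dF(y)}{d\tau}\le\sum_{e\text{ active}}\Big(\frac{a_e}{r}\,y_e+\frac1d\Big)\le2.$$
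Hence $F(y)\le2\tau^*$.

Let $S$ be an optimal set. It satisfies the current constraint, and resources with $y_e=1$ contribute at most $1-r$ to it. So the active members of $S$ have total coefficient at least $r$, and
$$\sum_{e\in S}\beta_e\,\frac{d}{d\tau}\ln\Big(y_e+\frac1d\Big)
=\sum_{\substack{e\in S\\ \text{active}}}\frac{(a_e/r)\,y_e+1/d}{y_e+1/d}
\ge\sum_{\substack{e\in S\\ \text{active}}}\min\Big\{\frac{a_e}{r},1\Big\}\ge1.\tag{2}$$
Each $\beta_e$ is at most its final value $\beta_e^*$, and each logarithm grows by at most $\ln(1+d)$ in total. Integrating (2) gives
$$\tau^*\le\ln(1+d)\sum_{e\in S}\beta^*_e.$$

Each $\beta_e^*$ equals $\nabla_eF$ at some point dominated by the final $y$, so local smoothness applies to this sum. Also $2\ln(1+d)\le L$, because $(1+d)^2\le1+2d^2$ for $d\ge2$. Therefore
$$F(y)\le L\sum_{e\in S}\beta_e^*\le\lambda L\,f(S)+\mu F(y),$$
which rearranges to the claim. ◀

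▶ **Lemma 5.** *For all sets $A$ and $B$, we have $f(A\cup B)\le2f(A)+2\lambda f(B)$.*

**Proof.** Add the elements of $B\setminus A$ to $A$ one at a time. Adding $e$ raises the cost by $\nabla_eF$ at a point dominated by $\mathbf 1_{A\cup B}$. By local smoothness and monotonicity,
$$f(A\cup B)-f(A)\le\lambda f(B)+\frac{\mu}{L}\,f(A\cup B).\tag{3}$$
Since $L\ge\ln9>2$, we have $\mu/L\le1/2$, and the claim follows. ◀

We now bring in the oracle.

> **Algorithm 2** (threshold $\theta>0$).
> Start from $x=0$. Simulate Algorithm 1, and let $y^t$ be its solution after step $t$. At step $t$:
>
> - if $P_t$ satisfies constraint $t$ and $f(P_t)\le\theta F(y^t)$, set $x\leftarrow x\vee\mathbf 1_{P_t}$;
> - otherwise, set $x\leftarrow x\vee y^t$.

**Proof of Theorem 1.** The bound on $\rho$ is Lemma 5. Algorithm 2 never lowers a coordinate, and either branch satisfies the new constraint.

Let $s$ and $u$ be the last steps at which the first and the second branch are taken. An unused branch gets index $0$, with $P_0=\emptyset$ and $y^0=0$. Both $P_t$ and $y^t$ grow with $t$, so the final solution is $x=\mathbf 1_{P_s}\vee y^u$.

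Let $y$ be the final solution of Algorithm 1, and put $m=\min\{\mathcal P,\theta F(y)\}$. The test at step $s$ gives $f(P_s)\le\theta F(y^s)$. If $\mathcal P<\infty$, the test at step $u$ gives $\theta F(y^u)\le f(P_u)$. Together with monotonicity, these yield
$$f(P_s)\le m\qquad\text{and}\qquad\theta F(y^u)\le m.$$

Finally, $F(x)=\mathbb Ef(Y\cup P_s)$, where $Y$ is the random set that defines $F(y^u)$. We apply (1) to this union, in either order.

(a) With $\theta=1/\rho$,
$$F(x)\le2F(y^u)+\rho f(P_s)\le3\rho m=3\min\{\rho\,\mathcal P,\ F(y)\}.$$

(b) With $\theta=\rho$,
$$F(x)\le2f(P_s)+\rho F(y^u)\le3m=3\min\{\mathcal P,\ \rho F(y)\}.$$

Lemma 4 completes both parts. ◀

The algorithm need not compute $\rho$. Any upper bound on it, such as $\max\{1,2\lambda\}$, can take its place in both the threshold and the guarantees.

▶ **Remark 6** (degenerate cases and the benchmark).

- *The case $d=1$.* Each constraint names a resource that every feasible set contains, so buying these resources is optimal. For $\mu\ge0$ this meets the bounds: unless $f\equiv0$, inequality (3) with $A=\emptyset$ gives $\lambda L\ge L-\mu\ge1-\mu$, that is, $R\ge1$.
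- *The case $\mu<0$.* The hypothesis also holds with $\mu=0$, so algorithm (a) has $F(x)\le3\lambda L\,\mathcal O$. Definition 3, with $S$ optimal and every $x^e=\mathbf 1_{\mathcal E}$, gives $|\mu|F(x)\le|\mu|f(\mathcal E)\le\lambda L\,\mathcal O$. Adding the two gives robustness $4R$. In the same way, (b) is $4\rho R$-robust.
- *Normalization.* The assumption $f(\emptyset)=0$ is implicit in [12], which bounds only increases of the cost. It is needed, since a positive constant function is $(\lambda,0)$-locally-smooth for every $\lambda>0$.
- *Benchmark.* Lemma 4 also holds against the relaxation of the configuration program of [12]. A solution of that relaxation is a random set $S$ whose marginals satisfy the knapsack-cover inequalities. These say precisely that the last inequality of (2) holds in expectation, and the rest of the proof is linear in the distribution of $S$.

### 3.1 Applications

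▶ **Proposition 7.** *If $f$ is subadditive, then $\rho=1$. If $f(S)=\sum_i q_i\big(\sum_{e\in S}w_{ie}\big)$, where $w_{ie}\ge0$ and each $q_i$ is a polynomial of degree at most $k$ with non-negative coefficients and $q_i(0)=0$, then $\rho\le(3k)^k$.*

**Proof.** The first claim is immediate. For the second, let $a,b\ge0$ and $1\le j\le k$. If $b\le a/(2k)$, then $(a+b)^j\le e^{1/2}a^j\le2a^j$. Otherwise $a+b\le3kb$. In both cases $(a+b)^j\le2a^j+(3k)^kb^j$. Summing over all monomials gives (1). ◀

## 4 Lower Bound

This section proves Theorem 2. It is not used in the proof of Theorem 1. The idea is that robustness forces the algorithm to buy part of a root-to-leaf path in a tree. A last resource, which the oracle must also buy, then turns out to be expensive in combination with that path.

**Objective.** Put
$$K=17C,\qquad k=\lceil8\log_{1+\varepsilon}K\rceil,\qquad M=2kQ,\qquad\Gamma=\sqrt{KQ},$$
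and let $\phi(j)=\min\{(1+\varepsilon)^j,K\}$. Take a complete binary tree of depth $k$. The resources are:

- the set $N$ of non-root nodes;
- a set $Z$ containing one resource $z_\ell$ for each leaf $\ell$;
- one further resource $p$.

Let $\pi_\ell\subseteq N$ consist of the $k$ nodes on the path to leaf $\ell$. Call a subset of $N$ *light* if it has at most $k$ elements and meets each $\pi_\ell$ at most once. Define
$$g(X)=\begin{cases}|X\cap N|&\text{if $X\cap N$ is light,}\\ \Gamma\,|X\cap N|&\text{otherwise,}\end{cases}
\qquad
h(X)=\begin{cases}\phi(|X\cap\pi_\ell|)&\text{if }X\cap Z=\{z_\ell\},\\ kK\,|X\cap Z|&\text{if }|X\cap Z|\ne1,\end{cases}$$
and
$$f(X)=g(X)+M\cdot\mathbb 1_{\{p\in X\}}+M\,h(X).$$
Subsets of light sets are light, and $1\le\phi\le K$. Hence $g$, $h$ and $f$ are non-decreasing, and $f(\emptyset)=0$.

▶ **Lemma 8.** *The multilinear extension of $f$ is $(9k\Gamma,\varepsilon)$-locally-smooth.*

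The verification is in Appendix A. Note that $9k\Gamma=O(\varepsilon^{-1}\sqrt{CQ}\ln C)$.

**Proof of Theorem 2.** Consider a $Q$-robust algorithm, and let $v_0$ be the root. For $i=1,\dots,k$, release the constraint
$$x_p+x_w+x_{w'}\ge1,$$
where $w$ and $w'$ are the children of $v_{i-1}$, and predict only $p$. After the algorithm responds, let $v_i$ be a child with the larger value.

The siblings of $v_1,\dots,v_k$ form a light set of cost $k$ that satisfies all these constraints. The input could end here, so robustness gives $Mx_p\le F(x)\le kQ=M/2$. Thus $x_p\le1/2$ throughout these steps, and $x_{v_i}\ge1/4$ for every $i$.

Now let $\ell=v_k$, release $x_{z_\ell}\ge1$, and add $z_\ell$ to the prediction. The oracle is feasible, and $\mathcal P=f(\{p,z_\ell\})=2M$.

Let $X$ be the random set that defines the algorithm's final cost, and put $J=|X\cap\pi_\ell|$. Since $J\le k$ and $\mathbb EJ\ge k/4$, we have $\Pr[J\ge k/8]\ge1/8$. The set $X$ always contains $z_\ell$, so on this event $h(X)\ge\phi(J)=K$. Hence
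$$F(x)\ge MK/8>2MC=C\cdot\mathcal P,$$
and the algorithm is not $C$-consistent. ◀

## 5 Conclusion

Under the local-smoothness hypothesis of [12], a logarithmic potential and a switching rule give robustness $O(R)$ with consistency $O(\lambda)$. For fixed $d=3$ and $\eta,\mu\in(0,1)$, this consistency is optimal up to a factor $O(\ln^2\lambda)$. Our lower bound uses the fact that predictions arrive with the constraints, as they do in [12]. We leave open whether absolute constants are attainable when the entire prediction is known in advance.

## Appendix

## A Omitted proof in Section 4

**Proof of Lemma 8.** It suffices to show that, for all sets $S$ and $X$ and all subsets $X_e\subseteq X$ ($e\in S$),
$$\sum_{e\in S}\Delta_ef(X_e)\le9k\Gamma\,f(S)+\varepsilon f(X).\tag{4}$$
Indeed, given points $x^e$, draw independent uniform variables $U_j\in[0,1]$ for $j\in\mathcal E$. Put $X_e=\{j:U_j<x^e_j\}$ and $X=\bigcup_{e\in S}X_e$. Then $X$ has independent coordinates with marginals $\bigvee_ex^e$, so the expectation of (4) is Definition 3.

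Let $Y=S\cap N$. The left side of (4) has four kinds of terms.

1. The resource $p$ contributes $M\cdot\mathbb 1_{\{p\in S\}}$.
2. For $e\in Z$ we have $\Delta_eh\le2kK$, and $|S\cap Z|\le h(S)$. These terms contribute at most $2kK\cdot Mh(S)$.
3. For $e\in N$ we have $\Delta_eg\le(k+1)\Gamma$, and $|Y|\le g(S)$. These terms contribute at most $(k+1)\Gamma\,g(S)$.
4. It remains to bound $M\sum_{e\in Y}\Delta_eh(X_e)$. A term of this sum vanishes unless $X_e\cap Z=\{z_\ell\}$ for some $\ell$ with $e\in\pi_\ell$. In that case it is at most $\varepsilon h(X_e)\le\varepsilon K$, because $\phi(j+1)\le(1+\varepsilon)\phi(j)$. There are three cases.
   - If $Y$ is not light, the contribution is at most $MK|Y|=(MK/\Gamma)\,g(S)=2k\Gamma\,g(S)$.
   - If $Y$ is light and $|X\cap Z|\le1$, at most one term is non-zero. The contribution is at most $\varepsilon Mh(X)$.
   - If $Y$ is light and $|X\cap Z|\ge2$, the contribution is at most $\varepsilon MkK\le\varepsilon Mh(X)$.

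Altogether, the left side of (4) is at most
$$M\cdot\mathbb 1_{\{p\in S\}}+2kK\cdot Mh(S)+(3k+1)\Gamma\,g(S)+\varepsilon f(X).$$
Since $C\le Q$, we have $K\le\sqrt{17}\,\Gamma$. So each of $1$, $2kK$ and $(3k+1)\Gamma$ is at most $9k\Gamma$, and (4) follows. ◀
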